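# Estimating the linear coefficient of a partially linear model when the nonparametric covariate has normal measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $Y=\theta T+g(X)+\varepsilon$, with bounded covariates, $\operatorname{var}(T|X)$ bounded away from zero and an independent error $\varepsilon$, when $X$ is observed with additive normal error of known variance. Liang, Härdle and Carroll conjectured that $\theta$ can be estimated at the parametric rate. We disprove the conjecture and find a setting in which it is nearly true.

For binary $T$, normal $\varepsilon$, a bounded density of $X$ and $g$ in a Hölder ball of order $\alpha>1$, the minimax rate is exactly $(\log\log n/\log n)^{\alpha+1}$. The rate remains logarithmic if $E(T|X)$ has any finite number of derivatives.

Suppose instead that the density of $X$ is bounded away from zero on its known supporting interval and that $\varepsilon$ has an unknown subexponential distribution. Then, for almost every $g$ in a space of analytic functions, one estimator attains the rate $n^{-(1+\lambda)/4+o(1)}$, where $\lambda\in[0,1]$ measures the analyticity of $E(T|X)$ relative to that of $g$. This exponent is optimal. At $\lambda=1$ the $o(1)$ cannot be removed, and for a dense set of analytic $g$ no power of $n$ is attainable.

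*Key words and phrases.* Errors-in-variables, measurement error, method of moments, minimax rates, partially linear model, semiparametric models.

## 1. Introduction and background

Let $(Y_i,T_i,W_i)$, $1\le i\le n$, be independent copies of $(Y,T,W)$, where

$$Y=\theta T+g(X)+\varepsilon,\qquad W=X+U.\tag{1}$$

The covariates are scalar, $g$ is unknown, and $(X,T)$, $\varepsilon$ and $U$ are mutually independent. The measurement error $U$ is normal with mean zero and known variance $\sigma_u^2>0$. We write $h(x)=E(T|X=x)$ and $\sigma^2=\operatorname{var}(\varepsilon)$.

If $X$ is observed, $\theta$ can be estimated at rate $n^{-1/2}$ under mild smoothness conditions [Robinson (1988), Speckman (1988)]. Liang, Härdle and Carroll (1999) obtained this rate when the measurement error falls on the linear covariate. When it falls on $X$, the minimax rate for $g$ is logarithmic [Fan and Truong (1993)]. In their Section 7, Liang, Härdle and Carroll conjectured that $\theta$ nevertheless remains estimable at the parametric rate.

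We know of no published resolution. Liang (2000) and Härdle, Liang and Gao (2000, Section 4.2) give conditions under which a deconvolution estimator of $\theta$ is asymptotically normal; for supersmooth errors these include independence of $X$ and $T$. Lee, Han and Park (2018) obtain the parametric rate for a range of ordinary smooth errors. For the function $g$, faster rates have been given when $\sigma_u^2\to0$ [Zhou, Pati, Wang, Yang and Carroll (2019)], and under a nonsingularity condition on a spline estimating equation [Jiang, Ma and Carroll (2018)]. Schennach and Hu (2013) use the independence of $\varepsilon$ for identification.

Our first result is that the conjecture fails, even for binary $T$ and homoscedastic normal $\varepsilon$. If $g$ has Hölder smoothness $\alpha>1$, $X$ has a bounded density on $[-1,1]$ and the two groups overlap, the minimax rate is

$$\ell_n^{-(\alpha+1)},\qquad \ell_n=\log n/\log\log n.\tag{2}$$

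Moments can be corrected for measurement error up to an order $d\asymp\ell_n$, and polynomials of degree $d$ approximate $g$ to within $d^{-\alpha}$. The extra power in (2) arises because there are about $d^2$ mixed moments of $(X,Y)$, all determined by distributions on two parallel curves. A count of dimensions shows that these moments fix the distance between the curves to within $d^{-\alpha-1}$.

Our second result goes in the other direction. Let $T$ be any bounded covariate with $\operatorname{var}(T|X)$ bounded below, let $X$ have a density bounded below on $[-1,1]$, and let $\varepsilon$ have an unknown subexponential distribution. For almost every analytic $g$, in the sense of Section 3, the optimal rate is

$$n^{-(1+\lambda)/4+o(1)}.\tag{3}$$

Here $\lambda=0$ if nothing is assumed about $h$, and $\lambda=1$ if $h$ belongs to the same space of analytic functions as $g$. In the latter case the conjectured exponent $1/2$ is correct. The reason is that low powers of $g(X)$, which can be reached through $Y$, substitute for the high powers of $X$ that cannot be recovered from $W$.

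Several of our tools are borrowed. Hermite corrections for normal error are in Stefanski (1989). Moment matching for normal mixtures, including the choice of the largest feasible variance, follows Lindsay (1989) and Wu and Yang (2020). The use of vanishing polynomials to locate the support of a measure is classical; see Wageringel (2022). Dimension counts for polynomials on a graph appear in Coman, Levenberg and Poletsky (2005), and our Lemma A.4 is an approximation of Hermite–Padé type.

Section 2 defines the estimators, and Section 3 states the results for $\theta$. Section 4 treats $g$ and $\sigma^2$. Section 5 shows that the qualifications attached to (3) are needed, and Section 6 discusses what remains open. The proofs are in the Appendix.

## 2. Definition of the estimators

Throughout, $X$ and $T$ take values in $[-1,1]$. A *model* consists of $\theta$, $g$, a distribution for $(X,T)$ and a distribution for $\varepsilon$. Its moments are $\mu_{abc}=E(X^aY^bT^c)$. With the Hermite polynomials $H_a(w)=E(w+\mathrm iU)^a$, we estimate them by

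$$\hat\mu_{abc}=n^{-1}\sum_{i=1}^nH_a(W_i)Y_i^bT_i^c .$$

A model *fits to order $M$ within $\epsilon$* if its moments satisfy $|\mu_{abc}-\hat\mu_{abc}|<\epsilon$ for all $a,b,c\le M$. Both estimators search a class $\mathcal C$ of candidate models, specified in Section 3.

The first estimator, $\check\theta_n$, is the coefficient of any candidate that fits to order $2\lfloor c_0\ell_n\rfloor$ within $n^{-1/3}$. Here $c_0>0$ is a small constant.

For the second, let $\psi_j(x)=\cos(j\arccos x)$ be the Chebyshev polynomials. For $\rho>1$ and $f=\sum_jf_j\psi_j$, put

$$\|f\|_\rho=\sum_{j\ge0}|f_j|\rho^j,\qquad \mathcal A_\rho=\{f:\|f\|_\rho<\infty\}.$$

This is a Banach algebra. Its members are analytic inside the ellipse with foci $\pm1$ whose semiaxes sum to $\rho$, and continuous up to the boundary. Set

$$L=\log n,\quad r=\lceil L^{2/9}\rceil,\quad k=r^4,\quad N=(r+2)k,\quad \Lambda=\exp(L^{9/10}),\tag{4}$$

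so that $\Lambda=n^{o(1)}$. The *index* of a model is the largest $i\in\{1,\dots,n^2\}$ with $\|h\|_{\exp(i/n)}\le L$, or zero if there is none. The estimator has three steps.

1. Keep the candidates that fit to order $6k$ within $\Lambda n^{-1/2}$. Let $\hat\sigma_n^2$ be the supremum of their error variances.
2. Of these, keep the ones whose error variance exceeds $\hat\sigma_n^2-\Lambda^3n^{-1/2}$.
3. Choose a remaining candidate of largest index. Its coefficient is $\hat\theta_n$ and its regression function is $\hat g_n$.

If no candidate fits, the estimators are zero. A candidate enters these rules only through finitely many numbers. We may therefore search a countable set of candidates that is dense in those numbers, which makes the estimators measurable.

## 3. Main results

Fix $B\ge5$. The following assumptions are used in two combinations.

**Assumption 1.** $|\theta|\le B$, $\operatorname{var}(T|X)\ge1/B$ almost surely, $E\varepsilon=0$, and $E|\varepsilon|^j\le(Bj)^j$ for all $j\ge1$.

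**Assumption 2.** $T\in\{-1,1\}$, $\varepsilon$ is normal, and $X$ has a density bounded by $B$. The derivatives of $g$ of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $B$, and the last is Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $B$.

**Assumption 3.** $X$ has a density that is at least $1/B$ on $[-1,1]$.

**Assumption 4.** Either $\lambda=0$, or $0<\lambda\le1$ and $\|h\|_{\rho^\lambda}\le B$.

Let $\mathcal H$ be the class of models satisfying Assumptions 1 and 2. For $\check\theta_n$ we take $\mathcal C=\mathcal H$.

**Theorem 3.1.** *Let $\alpha>1$, and let $c_0=c_0(\alpha,B,\sigma_u)$ be sufficiently small.*

(i) *There are constants $c,C>0$ such that, for all large $n$,*

$$c\,\ell_n^{-(\alpha+1)}\le\inf_{\tilde\theta_n}\sup_{\mathcal H}E|\tilde\theta_n-\theta|\le\sup_{\mathcal H}E|\check\theta_n-\theta|\le C\,\ell_n^{-(\alpha+1)}.$$

(ii) *If $\mathcal H$ is restricted to models in which the first $b$ derivatives of $h$ exist and are bounded by one, the minimax risk is at least $c_b\,\ell_n^{-(\alpha+2b+3)}$ for all large $n$, with $c_b>0$.*

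*Both lower bounds hold even if $\sigma^2=1$ and $g$ is revealed to the statistician.*

We next define "almost every." Put $e_j=\rho^{-j}\psi_j$, and let $\xi_0,\xi_1,\dots$ be independent standard normal variables. A property holds for *almost every* $g\in\mathcal A_\rho$ if, for every $g_0\in\mathcal A_\rho$ and every $\tau>0$, it holds with probability one for

$$g=g_0+\tau\sum_{j\ge0}(j+1)^{-2}\xi_je_j .\tag{5}$$

Such a property is prevalent in the sense of Hunt, Sauer and Yorke (1992).

Let $\mathcal M(g,\lambda)$ be the class of models with regression function $g$ that satisfy Assumptions 1, 3 and 4. For $\hat\theta_n$, the candidates are the models that satisfy Assumptions 1 and 3 with $L$ in place of $B$, and whose regression function is a polynomial of degree less than $N$, bounded by $L$ on $[-1,1]$. Thus $\hat\theta_n$ does not depend on $\rho$, $\lambda$, $B$ or the distribution of $\varepsilon$.

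**Theorem 3.2.** *Let $\rho>1$. For almost every $g\in\mathcal A_\rho$ and every $\lambda\in[0,1]$,*

$$\sup_{\mathcal M(g,\lambda)}P\{|\hat\theta_n-\theta|>\Lambda^5n^{-(1+\lambda)/4}\}\to0 .$$

**Theorem 3.3.** *Let $\rho>1$, $\lambda\in[0,1]$ and $\eta>0$, and let $\tilde\theta_n$ be any sequence of estimators. For almost every $g\in\mathcal A_\rho$,*

$$\limsup_{n\to\infty}\sup_{\mathcal M(g,\lambda)}P\{|\tilde\theta_n-\theta|>n^{-(1+\lambda)/4-\eta}\}\ge1/2 .$$

*This remains true if $\varepsilon$ is known to be standard normal.*

**Remarks.** (i) The conjecture was posed for the model $E(Y|X,T)=\theta T+g(X)$. Since (1) is a submodel, our lower bounds apply to it. In particular, Theorem 3.1(ii) covers the Lipschitz conditions on $g$ and $h$ used by Liang, Härdle and Carroll (1999).

(ii) The rate in Theorem 3.2 is the product of two errors. One is $n^{-1/4}$, the accuracy with which the data determine $g$. The other is $n^{-\lambda/4}$, the accuracy with which $h$ is removed from $T$ in the estimating equation.

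## 4. Results for the nonparametric part and the error variance

The following bounds are obtained on the way to Theorem 3.2. They require no smoothness of $h$.

**Theorem 4.1.** *Let $\rho>1$. For almost every $g\in\mathcal A_\rho$, with probability tending to one uniformly over $\mathcal M(g,0)$,*

$$\|\hat g_n-g\|_\infty\le\Lambda^2n^{-1/4},\qquad 0\le\hat\sigma_n^2-\sigma^2\le\Lambda^3n^{-1/2}.$$

## 5. Limits of the nearly parametric rate

At $\lambda=1$, Theorem 3.2 differs from the conjecture by the factor $\Lambda^5$ and by an exceptional set of functions $g$. Neither can be deleted. Define

$$\mathcal R_n(g,\epsilon)=\inf_{\tilde\theta_n}\sup_{\mathcal M(g,1)}P(|\tilde\theta_n-\theta|>\epsilon),$$

where the estimator is allowed to depend on $g$.

**Theorem 5.1.** *Let $\rho>1$.*

(i) *For almost every $g\in\mathcal A_\rho$ and every $M>0$, $\liminf_n\mathcal R_n(g,Mn^{-1/2})\ge1/2$.*

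(ii) *For every $g$ in a dense $G_\delta$ subset of $\mathcal A_\rho$ and every $\eta>0$, $\limsup_n\mathcal R_n(g,n^{-\eta})\ge1/2$.*

*Both statements remain true if $\varepsilon$ is known to be standard normal.*

Thus the nearly parametric rate is typical in the sense of measure and exceptional in the sense of Baire category. No polynomial rate holds uniformly over any ball of $\mathcal A_\rho$.

## 6. Discussion

The estimators establish which rates are attainable. We have not given efficient algorithms for them, and $\Lambda$ is large at realistic sample sizes. The upper bounds use the boundedness of $X$ and the full independence of $\varepsilon$, so they do not cover heteroscedastic errors.

Theorem 3.1 is sharp when $h$ is restricted only by overlap. When $h$ has $b$ derivatives, we have shown only that the minimax risk lies between the orders $\ell_n^{-(\alpha+2b+3)}$ and $\ell_n^{-(\alpha+1)}$. The exact rate for $\alpha\le1$ is also open, as is the possibility of polynomial rates for typical infinitely differentiable functions that are not analytic.

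## APPENDIX

The letters $c,C$ denote positive constants that do not depend on $n$ or on the model within the class considered. Inequalities are asserted for large $n$. For a polynomial $F$, $\|F\|_*$ is the sum of the absolute values of its monomial coefficients.

We use two standard facts. First, let $f$ be a polynomial of degree at most $d$, and let $x\in[-1,1]$ be at distance at least $\epsilon$ from its complex zeros. Factoring $f$ gives

$$|f(x)|\ge(1+2/\epsilon)^{-d}\max_{z\in\mathbb C,\,|z|\le1}|f(z)|.\tag{6}$$

Second, suppose that two models have coefficients $\Delta$ apart and sample distributions at total variation distance $v$. For any estimator, the two probabilities of an error of at least $\Delta/2$ then sum to at least $1-v$. We call this the two-point bound.

**Lemma A.1.** *Under Assumption 1, with $g$ bounded, $\hat\mu_{abc}$ is unbiased. For $M\ge2$ and $a,b,c\le M$, its variance is at most $M^{CM}/n$.*

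*Proof.* Let $U'$ be an independent copy of $U$. Rotation invariance gives $EH_a(x+U)=E(x+U+\mathrm iU')^a=x^a$. Both $EH_a(W)^4$ and $EY^{4b}$ are at most $(CM)^{4M}$, and the Cauchy–Schwarz inequality applies. □

The next lemma is a case of the results of Ivanov and Totik (1990). We include a construction.

**Lemma A.2.** *Let $\alpha>1$. For each $v\ge1$ there is a polynomial $\Omega$ of degree at most $Cv$ with $\Omega(0)=1$ and $|\Omega(u)|\le\exp(1-v|u|^\alpha)$ on $[-1,1]$.*

*Proof.* For $j\ge0$, put $i=2^{j+2}+1$ and $f_j(u)=\pm\psi_i(u)/(iu)$, with the sign chosen so that $f_j(0)=1$. Then $|f_j(u)|\le\min\{1,1/(i|u|)\}$. With $v'=2^\alpha v$, let $\Omega$ be the product of $f_j^{\lceil v'2^{-j\alpha}\rceil}$ over those $j$ with $2^{j\alpha}\le v'$. Its degree is at most $Cv$ because $\alpha>1$. If $2^{-j}\le|u|\le2^{1-j}$ for one of these $j$, that factor is at most $\exp(-v|u|^\alpha)$ in absolute value. Otherwise $v|u|^\alpha\le1$. □

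Let $\mathcal P_d$ be the space of real polynomials $P(x,y)$ of degree at most $d$ in each variable. Let $\mu$ be the distribution of $X$, and put

$$S_zP(x,y)=P(x,y+z),\qquad\|P\|^2=\int P(x,g(x))^2\,d\mu(x).$$

**Lemma A.3.** *Suppose that Assumption 2 holds with $\alpha>1$. There are constants $C_0,C$, depending only on $\alpha$ and $B$, with the following property for all large $d$. If $0<s\le4B$ and*

$$\|S_{\pm s}P\|\le4B\|P\|+d^{-C_0d}\|P\|_*\qquad\text{for all }P\in\mathcal P_d,\tag{7}$$

*then $s\le Cd^{-\alpha-1}$.*

*Proof.* We may assume that $s\ge d^{-\alpha-1}$.

*Step 1: removal of the remainder.* Iterating (7) gives

$$\|S_{js}P\|\le d^{Cd}(\|P\|+d^{-C_0d}\|P\|_*),\qquad0\le j\le d,$$

with $C$ independent of $C_0$. Write $P=\sum_bp_b(x)y^b$. Lagrange interpolation at the nodes $g(x)+js$ gives

$$|p_b(x)|\le d^{Cd}\sum_{j=0}^d|P(x,g(x)+js)|.$$

The points within $1/(4Bd)$ of a zero of a nonzero $p_b$ have $\mu$-measure at most $1/2$. Hence (6) gives $\|p_b\|_*\le d^{Cd}\|p_b\|_{L^2(\mu)}$. Together these bounds yield

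$$\|P\|_*\le d^{C_1d}(\|P\|+d^{-C_0d}\|P\|_*),$$

with $C_1$ independent of $C_0$. Take $C_0=C_1+1$. Then $d^{-C_0d}\|P\|_*\le\|P\|$, and (7) implies

$$\|S_{js}P\|\le(5B)^{|j|}\|P\|,\qquad j\in\mathbb Z.\tag{8}$$

*Step 2: a lower bound for a trace.* Put $\kappa=1+2\log(5B)$, and give $\mathcal P_d$ the inner product

$$\langle P,Q\rangle=s^{-1}\iint(PQ)(x,g(x)+z)\,e^{-\kappa|z|/s}\,dz\,d\mu(x).$$

Splitting the line into intervals of length $s$ and using (8), we get

$$\langle P,P\rangle\le Cs^{-1}\int_0^s\|S_zP\|^2\,dz.\tag{9}$$

Let $D=\partial/\partial y$. Integration by parts gives $2|\langle DP,P\rangle|\le(\kappa/s)\langle P,P\rangle$, so $D+D^*$ has operator norm at most $\kappa/s$. Since $D$ is nilpotent on $\mathcal P_d$, $\operatorname{tr}D^2=0$. Therefore

$$2\operatorname{tr}D^*D=\operatorname{tr}(D+D^*)^2\le(\kappa/s)^2(d+1)^2 .$$

Let $(P_i)$ be an orthonormal basis for the quadratic form $\mathcal N(P)=\langle P,P\rangle+s^2\langle DP,DP\rangle$. By Jensen's inequality,

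$$\sum_i\langle P_i,P_i\rangle=\operatorname{tr}(I+s^2D^*D)^{-1}\ge\frac{(d+1)^2}{1+\kappa^2/2}.\tag{10}$$

*Step 3: an upper bound for the same trace.* A function vanishing at infinity is bounded by the integral of its absolute derivative. Hence

$$\int\sup_z\{P(x,g(x)+z)^2e^{-\kappa|z|/s}\}\,d\mu(x)\le C\mathcal N(P).\tag{11}$$

Put $a=\min\{1,(ds)^{1/\alpha}\}$, and divide $[-1,1]$ into at most $3/a$ intervals of length at most $a$. Fix one such interval $I$ with $\mu(I)>0$, and fix $x_0\in I$ and $z_0\in[0,s]$.

Let $p$ be the Taylor polynomial of $g$ at $x_0$ of degree $\lceil\alpha\rceil-1$. For $x\in I$ and $u=(x-x_0)/a$,

$$|p(x)+z_0-g(x)|/s\le1+Bd|u|^\alpha .$$

Take $\Omega$ from Lemma A.2 with $v=\kappa Bd$, and set

$$f(x)=P(x,p(x)+z_0)\,\Omega\{(x-x_0)/a\}.$$

This is a polynomial of degree at most $C_2d$, and $f(x_0)=P(x_0,g(x_0)+z_0)$. By (11), $\int_If^2\,d\mu\le C\mathcal N(P)$.

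Let $K_I$ be the sum of the squares of the orthonormal polynomials of degree at most $C_2d$ for $\mu$ restricted to $I$. Then $f(x_0)^2\le K_I(x_0)\int_If^2\,d\mu$. Taking the supremum over $\mathcal N(P)\le1$ gives

$$\sum_iP_i(x_0,g(x_0)+z_0)^2\le CK_I(x_0).$$

Since $\int_IK_I\,d\mu\le C_2d+1$, integration over $x_0$ gives $\sum_i\|S_{z_0}P_i\|^2\le Cd/a$.

By (9) and (10), $d^2\le Cd/a$. Thus $a\le C/d$, and so $ds\le Cd^{-\alpha}$ for large $d$. □

Lemmas A.4–A.7 concern a fixed $g\in\mathcal A_\rho$, on which constants may depend. In addition to (4), put

$$m=r^3,\qquad R=2r(r+1),\qquad\gamma=\rho^{-k}.$$

The letter $K$ denotes a factor of the form $\exp(Cr^3\log r)$, which may change between appearances. The letter $\nu$ denotes a quantity that is $O(n^{-a})$ for every $a$. Since $k\asymp L^{8/9}$ and $kr\ge L^{10/9}$,

$$K\gamma\le\rho^{-k/2},\qquad Kk^{Ck}\le\Lambda,\qquad K\rho^{-kr/2}=\nu .\tag{12}$$

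For a polynomial $F(x,y,t)$, write

$$F^g(x,z,t)=F(x,g(x)+z,t)=\sum_iF_i(x,t)z^i .$$

In such expansions, $\mathcal O(a)$ stands for a polynomial in $z$ whose coefficients have supremum norms, over $|x|,|t|\le1$, that sum to at most $a$.

**Lemma A.4.** *For almost every $g\in\mathcal A_\rho$, the following holds for all large $r$. For each $w\in\mathcal A_\rho$ there are a polynomial $q(x)$ of degree less than $m$, with $\|q\|_\infty=1$, and a polynomial $Q(x,y)$ of degree less than $2k$ in $x$ and at most $r$ in $y$, such that $\|Q\|_*\le e^{Ck}\|w\|_\rho$ and*

$$Q^g=qw+\|w\|_\rho\{z\,\mathcal O(K\gamma)+\mathcal O(K\rho^{-N})\}.\tag{13}$$

*Proof.* Consider the $N$ functions

$$e_a\quad(0\le a<2k),\qquad e_ag^b\quad(k\le a<2k,\ 1\le b\le r).$$

Let $\mathbf M(g)$ be the $N\times N$ matrix whose columns are their coefficients on $e_0,\dots,e_{N-1}$.

For $g=e_k$, the function $e_ag^b$ equals $2^{-b}e_{a+bk}$ plus terms of lower degree. The leading degrees of the $N$ functions run once through $0,\dots,N-1$. With the columns in this order, $\mathbf M(e_k)$ is triangular with determinant $2^{-p}$, where $p=kr(r+1)/2\le Nr$.

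For general $g$, let $u$ be its coefficient on $e_k$, and hold the other coefficients fixed. By multilinearity, $\det\mathbf M(g)$ is a polynomial in $u$ of degree $p$ with leading coefficient $2^{-p}$. Under (5), the conditional density of $u$ is at most $(k+1)^2/\tau$. The probability that $u$ is within $r^{-16}$ of a zero is therefore $O(pk^2r^{-16})=O(r^{-2})$. By the Borel–Cantelli lemma, almost every $g$ satisfies

$$|\det\mathbf M(g)|\ge(2r^{16})^{-Nr}\qquad\text{for all large }r.$$

Fix such a $g$. The singular values $s_1\ge\dots\ge s_N$ of $\mathbf M(g)$ satisfy $s_1\le N^{1/2}(1+\|g\|_\rho)^r$ and $|\det\mathbf M(g)|\le s_1^{N-m}s_{N-m+1}^m$. As $Nr/m=O(r^3)$, it follows that $s_{N-m+1}\ge1/K$. So there is a subspace $V\subset\mathbb R^N$ of codimension $m-1$ on which $\mathbf M(g)^{-1}$ has norm at most $K$.

The polynomials of degree less than $m$ form a space of dimension $m$. Hence one of them, $q$, with $\|q\|_\infty=1$, has the property that the first $N$ coefficients of $qw$ form a vector in $V$. Since $\|q\|_\rho\le2m\rho^m\le K$, this vector equals $\mathbf M(g)c$ for some $c=(c_{ab})$ with $\sum|c_{ab}|\le K\|w\|_\rho$.

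Put $Q=\sum c_{ab}e_a(x)y^b$. The function $Q(\cdot,g)-qw$ has $\rho$-norm at most $K\|w\|_\rho$, and its first $N$ coefficients vanish. Its supremum norm is therefore at most $K\rho^{-N}\|w\|_\rho$. Every term of $Q$ that involves $y$ has $a\ge k$, so that $\|e_a\|_\infty\le\gamma$. This proves (13). The bound on $\|Q\|_*$ follows from $\|\psi_a\|_*\le3^a$. □

**Lemma A.5.** *Let $q,q_1$ be polynomials of degree less than $m$ with supremum norm one, and let $u$ be a polynomial of degree less than $N$. Then $\int_{-1}^1q^2q_1^2u^2\,dx\ge\|u\|_\infty^2/K$.*

*Proof.* By Markov's inequality $\|u'\|_\infty\le N^2\|u\|_\infty$, we have $|u|\ge\|u\|_\infty/2$ on a subinterval of length $1/(2N^2)$. At least half of it is at distance $1/(16mN^2)$ or more from the zeros of $qq_1$. Apply (6) there. □

We now compare a true model in $\mathcal M(g,0)$ with a candidate for $\hat\theta_n$, whose components and expectations carry a tilde. Call the candidate *close* if $|\tilde\mu_{abc}-\mu_{abc}|\le2\Lambda n^{-1/2}$ for all $a,b,c\le6k$. Put

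$$\Delta=\tilde\theta-\theta,\qquad Z=\tilde g(X)-g(X)+\Delta T,\qquad\delta=\|\tilde g-g\|_\infty+|\Delta|.$$

Then $|Z|\le\delta\le3L$, so $|Z|^i\le K\delta^2$ for $2\le i\le R$. Define $\beta_i$ and $\bar\beta_j$ by

$$\frac{Ee^{s\varepsilon}}{\tilde Ee^{s\varepsilon}}=\sum_{i\ge0}\beta_i\frac{s^i}{i!},\qquad\bar\beta_j=\max_{2\le i\le j}|\beta_i| .$$

Note that $\beta_0=1$, $\beta_1=0$ and $\beta_2=\sigma^2-\tilde\sigma^2$.

**Lemma A.6.** *We have $\bar\beta_R\le K$. If the candidate is close and $F$ has degrees at most $6k$, $R$ and $1$ in $x$, $y$ and $t$, then*

$$\Big|\tilde EF^g(X,Z,T)-\sum_i\beta_iEF_i(X,T)\Big|\le K\Lambda n^{-1/2}\|F\|_* .\tag{14}$$

*Proof.* For complex $|s|\le1/(2eL)$, both moment generating functions are within $1/2$ of one. By Cauchy's estimates, the derivatives at zero, of order at most $R$, of their ratio and of $1/\tilde Ee^{s\varepsilon}$ are bounded by $2\,R!\,(CL)^R\le K$.

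Let $G$ be obtained by applying to $F$ the power series $1/\tilde Ee^{s\varepsilon}$ with $s=\partial/\partial y$. Then

$$\tilde EG(x,y+\varepsilon,t)=F(x,y,t),\qquad EG(x,g(x)+\varepsilon,t)=\sum_i\beta_iF_i(x,t).$$

Thus the two terms in (14) are the expectations of $G(X,Y-\theta T,T)$ under the two models. This polynomial in $(X,Y,T)$ has degree at most $6k$ in each variable and coefficient sum at most $K\|F\|_*$. □

From now on $g$ satisfies Lemma A.4. Apply that lemma with $w=g$, and put $P=q(x)y-Q(x,y)$. Then $\|P\|_*\le e^{Ck}$ and

$$P^g=qz+z\,\mathcal O(K\gamma)+\mathcal O(\nu).\tag{15}$$

**Lemma A.7.** *Let $\epsilon=\Lambda^2n^{-1/2}$ and $v\ge0$. Every close candidate with $\tilde\sigma^2\ge\sigma^2-v$ satisfies $\delta^2+\bar\beta_{2r}\le K(v+\epsilon)$.*

*Proof.* For $2\le j\le2r^2$, expand $\{y-g(x)\}^{j-2}$ in powers of $y$, and truncate the Chebyshev series of each coefficient below degree $k$. The resulting polynomial $V_j$ satisfies $V_j^g=z^{j-2}+\mathcal O(K\gamma)$ and $\|V_j\|_*\le e^{Ck}$. By (15), $F=P^2V_j$ has the expansion

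$$F^g=q^2z^j+z^2\mathcal O(K\gamma)+\mathcal O(\nu),\tag{16}$$

of degree at most $j+2r-2$ in $z$.

Insert (16) in (14). We have $|\tilde EF^g(X,Z,T)|\le K\delta^2+\nu$, and Lemma A.5 gives $Eq^2(X)\ge1/K$. Hence

$$\bar\beta_j\le K(\delta^2+\epsilon)+K\gamma\,\bar\beta_{j+2r},$$

with one $K$ for all these $j$. Apply this successively for $j=2r,4r,\dots,2r^2$. By (12), $(K\gamma)^r\bar\beta_R=\nu$, so

$$\bar\beta_{2r}\le K(\delta^2+\epsilon).\tag{17}$$

Next use (14) and (16) with $j=2$. Since $\beta_2\le v$ and $0\le Eq^2(X)\le1$, (17) gives

$$\tilde E\{q^2(X)Z^2\}\le v+K\gamma\delta^2+C\epsilon .\tag{18}$$

On the other hand, $\tilde E(Z^2|X)\ge\Delta^2/L$, so Lemma A.5 gives $\Delta^2\le K\tilde E(q^2Z^2)$. The function $\tilde g-g$ is within $\nu$ of a polynomial of degree less than $N$. Lemma A.5 therefore also gives

$$\|\tilde g-g\|_\infty^2\le K\tilde E\{q^2(\tilde g-g)^2\}+\nu\le K\{\tilde E(q^2Z^2)+\Delta^2\}+\nu .$$

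Thus $\delta^2\le K\tilde E(q^2Z^2)+\nu$. Since $K\gamma\to0$, (18) yields $\delta^2\le K(v+\epsilon)$. Now use (17). □

The last two lemmas serve the lower bounds. The first shows that a small translation can be imitated by reweighting. The arcsine law is the law with density $\{\pi^2(1-x^2)\}^{-1/2}$ on $(-1,1)$.

**Lemma A.8.** *Let $d\ge2$. In each of the following cases there are functions $u_t$, $t=\pm1$, such that*

$$E\{F(Z)u_t(Z)\}=EF(Z+t\zeta)\qquad\text{for all polynomials }F\text{ of degree less than }d.\tag{19}$$

(i) *$\zeta=1/(40d)$, $Z$ has a suitable density on $[-2,2]$ bounded by $1/2$, and $|u_t-1|\le1/4$.*

(ii) *$0<\zeta\le d^{-2}$, $Z$ has the arcsine law, and $u_t=1+\sum_{j=1}^{d-1}c_{tj}\psi_j$ with $|c_{tj}|\le Cd^2\zeta$.*

*Proof.* (i) Let $G$ be normal with mean zero and variance $1/(4d)$, and put $\tilde H_j(z)=E(z+\mathrm iG)^j$. The likelihood ratio of $G+t\zeta$ to $G$ is $\sum_j(t/10)^j\tilde H_j/j!$. Let $v_t$ be the sum of its terms with $j<d$. By orthogonality, (19) holds for $G$ and $v_t$.

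Let $Z_1$ have the $d$-point Gauss quadrature distribution for $G$. It is supported in $[-1,1]$, because the zeros of the standard Hermite polynomial of degree $d$ are bounded by $2d^{1/2}$. It shares $2d-1$ moments with $G$, so (19) holds for $Z_1$ and $v_t$. On $[-1,1]$,

$$|v_t-1|\le Ee^{(1+|G|)/10}-1\le1/4 .$$

Take $Z=Z_1+Z_2$, with $Z_2$ independent and uniform on $[-1,1]$, and put $u_t(Z)=E\{v_t(Z_1)|Z\}$.

(ii) Take $c_{tj}=2E\psi_j(Z+t\zeta)$. Orthogonality gives (19). The bound follows from $E\psi_j(Z)=0$ and from $|\psi_j'(z)|\le Cd^2$ for $|z|\le1+d^{-2}$. □

In all the lower bounds $T=\pm1$ and $\varepsilon$ is standard normal. Let $\phi$ be the density of $(U,\varepsilon)$. For $v=(w,y)$, let $\Phi(v)$ denote a function of the form $C\phi(v)e^{C|v|}$. Any mixture $p$ of translates of $\phi$ by bounded vectors satisfies $p(v)\ge c\phi(v)e^{-C|v|}$, and hence $\int\Phi^2/p\le C$.

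**Lemma A.9.** *Let $X$ have the arcsine law and let $g\in\mathcal A_\varrho$. If $\Psi(X)$ is orthogonal to all polynomials of degree less than $J$, then*

$$|E\{\Psi(X)\,\partial_y^i\phi(w-X,y-g(X))\}|\le\|\Psi\|_\infty\,\varrho^{-J}\Phi(v),$$

*with constants depending on $i$, $\varrho$ and $\|g\|_\varrho$.*

*Proof.* As a function of $x$, $\partial_y^i\phi(w-x,y-g(x))$ is $\phi(v)$ times a polynomial in $y-g$ times $\exp\{(wx-x^2/2)/\sigma_u^2+yg-g^2/2\}$. Its norm in the Banach algebra $\mathcal A_\varrho$ is therefore at most $\Phi(v)$. Subtract its Chebyshev truncation below degree $J$. □

**Proof of Theorem 3.1.** *Upper bound.* Put $d=\lfloor c_0\ell_n\rfloor$, so that $d^{Cd}\le n^{Cc_0}$. By Lemma A.1 and Chebyshev's inequality, the true model fits except on an event of probability at most $n^{-1/4}$. On that event the error is at most $2B$.

Off that event, the true and selected models are two members of $\mathcal H$ whose moments to order $2d$ differ by at most $2n^{-1/3}$. Label them so that $\tilde\sigma^2\ge\sigma^2$, and put $\Delta=\tilde\theta-\theta$. In the second model let $V=\tilde g(X)+\varepsilon'$, where $\varepsilon'$ is independent and normal with mean zero and variance $\tilde\sigma^2-\sigma^2$.

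For $F\in\mathcal P_{2d}$, put $G=\exp(-\sigma^2\partial_y^2/2)F$. Comparing the expectations of $G(X,Y-\theta t)(1+tT)/2$ in the two models gives, for $t=\pm1$,

$$|E\{F(X,g(X));T=t\}-\tilde E\{F(X,V+\Delta t);T=t\}|\le d^{Cd}n^{-1/3}\|F\|_* .$$

In both models each value of $T$ has conditional probability at least $1/(4B)$ given $X$. Let $P\in\mathcal P_d$. Up to additive errors of size $d^{Cd}n^{-1/3}\|P\|_*^2$,

$$\begin{aligned}\|S_{2\Delta t}P\|^2&\le4B\,E\{P(X,g(X)+2\Delta t)^2;T=-t\}\\&=4B\,\tilde E\{P(X,V+\Delta t)^2;T=-t\}\\&\le16B^2\,\tilde E\{P(X,V+\Delta t)^2;T=t\}\le16B^2\|P\|^2 .\end{aligned}$$

For small $c_0$ this is (7) with $s=2|\Delta|$. Lemma A.3 gives $|\Delta|\le Cd^{-\alpha-1}$.

*Lower bounds.* Put $J=\lceil3\ell_n\rceil$. Let $f$ be the density of $V_0+J^{-1}(V_1+\dots+V_J)$, where the $V_i$ are independent and uniform on $[-1/2,1/2]$. Then $f\le1$, and $f$ is supported in $[-1,1]$. Its Fourier transform vanishes to order at least $J$ at the nonzero multiples of $2\pi J$; this is the familiar Strang–Fix property of B-splines. Hence, for bounded $\Psi$ of period one,

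$$\int x^af(x)\Psi(Jx)\,dx=\int x^af(x)\,dx\int_0^1\Psi,\qquad0\le a<J.\tag{20}$$

Take $Z$, $u_t$ and $\zeta$ from Lemma A.8 with $d=J$. We represent $Z$ as the image, under a fixed smooth function $\chi$ of period one, of a variable with density $\omega$ on one period. The density is extended periodically.

- For part (i), use Lemma A.8(i). Let $\chi(v)=8v$ for $|v|\le1/4$, and let $\omega\le4$ be the density of $Z/8$.
- For part (ii), use Lemma A.8(ii) with $\zeta=cJ^{-2b-3}$. Let $\chi(v)=\cos2\pi v$ and $\omega=1$.

Put $g(x)=\delta\chi(Jx)$ with $\delta=cJ^{-\alpha}$, and consider two models with this $g$. In the first, $\theta=\delta\zeta$ and $(X,T)$ has density $f(x)\omega(Jx)/2$. In the second, $\theta=0$ and this density is multiplied by $u_t\{\chi(Jx)\}$.

By (19) and (20), both are probability densities. For small $c$ both models belong to $\mathcal H$: the density of $X$ is at most $5$, and $|h|\le1/4$. In case (ii), the derivatives of $u_t\{\chi(Jx)\}-1$ up to order $b$ are at most $CJ^{2b+3}\zeta$, so $h$ meets the additional restriction.

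Given $T=t$, the vector $(X,\theta t+g(X))$ is bounded. By (19) and (20), it has the same moments of total order less than $J$ in the two models. Directional derivatives of $\phi$ of order $J$ have $L^1$ norm at most $C^J(J!)^{1/2}$. By Taylor's theorem, the distributions of one observation are therefore within total variation distance

$$C^J(J!)^{-1/2}=n^{-3/2+o(1)}.$$

The two-point bound shows that the minimax risk is at least $c\delta\zeta$. This gives both lower bounds. □

**Proof of Theorems 3.2 and 4.1.** By Lemma A.1 and (12), with probability at least $1-\Lambda^{-1}$ all moments to order $6k$ are estimated within $\Lambda n^{-1/2}/2$. We work on this event, on which every candidate that fits is close.

Truncate the Chebyshev series of the true $g$ below degree $N$, leaving the rest of the true model unchanged. This changes the moments by $\nu$ and so gives a candidate that fits. Hence $\hat\sigma_n^2\ge\sigma^2$. Lemma A.7 with $v=0$ gives

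$$\hat\sigma_n^2-\sigma^2\le K\Lambda^2n^{-1/2}<\Lambda^3n^{-1/2}.$$

Thus the truncated true model survives step 2. By Lemma A.7 with $v=\Lambda^3n^{-1/2}$, the selected candidate satisfies

$$\delta^2+\bar\beta_{2r}\le\Lambda^4n^{-1/2}.\tag{21}$$

This proves Theorem 4.1, and Theorem 3.2 for $\lambda=0$.

Now let $\lambda>0$. The selected candidate has index at least that of the truncated true model. So $\|\tilde h\|_\varrho\le L$ for $\varrho=\exp(\lfloor n\lambda\log\rho\rfloor/n)$. Let $w$ be the truncation of $\tilde h$ below degree $\lceil L/(4\log\rho)\rceil$, and put $a_n=n^{(1-\lambda)/4}$. Then

$$\|\tilde h-w\|_\infty\le CLn^{-\lambda/4},\qquad\|w\|_\rho\le CLa_n .\tag{22}$$

Lemma A.4 holds for all $w$ simultaneously, so it applies to this data-dependent $w$. Let $q_1,Q_1$ be the resulting polynomials. With $P$ as in (15), put

$$F=qq_1P\,(q_1t-Q_1).$$

Then $\|F\|_*\le e^{Ck}a_n$, and $F$ has degree at most $6k$ in $x$ and $2r$ in $y$. By (13) and (15),

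$$F^g=\omega(x)\{t-w(x)\}z+z^2\mathcal O(Ka_n)+\mathcal O(\nu),\qquad\|\omega-q^2q_1^2\|_\infty\le K\gamma .$$

Since $\beta_1=0$, (14) and (21) give

$$|\tilde E[\omega(X)\{T-w(X)\}Z]|\le Ka_n\Lambda^4n^{-1/2}.$$

By (21) and (22), replacing $w$ by $\tilde h$ changes the left side by at most $K\Lambda^2n^{-(1+\lambda)/4}$. After this replacement, conditioning on $X$ removes $\tilde g-g$:

$$\tilde E[\omega(X)\{T-\tilde h(X)\}Z]=\Delta\,\tilde E\{\omega(X)\,\widetilde{\operatorname{var}}(T|X)\}.$$

By Lemma A.5 and (12), the last expectation is at least $1/K$. Hence

$$|\Delta|\le K\Lambda^4n^{-(1+\lambda)/4}\le\Lambda^5n^{-(1+\lambda)/4}.\qquad\square$$

**Proof of Theorem 3.3.** Put

$$J=\lceil L/(4\log\rho)\rceil,\qquad\kappa=\rho^{-\lambda J}/2,\qquad\delta=n^{-1/4-\eta/2},\qquad\Delta=\kappa\delta/2 .$$

Let $X$ have the arcsine law, and let $h=\kappa\psi_J$. This design satisfies Assumptions 1, 3 and 4. Compare the parameter values $(0,g)$ and $(\Delta,g-\delta\psi_J)$. Their mean functions differ by $Z_t=\Delta t-\delta\psi_J$, and

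$$(1+th)Z_t=(\kappa\Delta-\delta)\psi_J-t\Delta\psi_{2J}.$$

Expand the density of one observation to first order in $Z_t$. By Lemma A.9, the two densities differ by at most $(\delta\rho^{-J}+\delta^2)\Phi=o(n^{-1/2})\Phi$. For each fixed $g\in\mathcal A_\rho$, their chi-squared divergence is therefore $o(1/n)$.

Let $p_n(g)$ be the larger of the probabilities $P(|\tilde\theta_n-\theta|\ge\Delta/2)$ for $\theta=0$ and $\theta=\Delta$, under this design and regression function $g$. It is continuous in $g$. The two-point bound gives

$$p_n(g)+p_n(g-\delta\psi_J)\ge1-o(1).\tag{23}$$

Fix $n_0$ and $\epsilon>0$, and let $A=\{g:p_n(g)\le1/2-\epsilon\text{ for all }n\ge n_0\}$. Draw $g$ from (5). By (23) and dominated convergence,

$$P(g\in A,\ g-\delta\psi_J\in A)\to0 .$$

This probability also tends to $P(g\in A)$. Indeed, the translation moves only $\xi_J$, by the amount $\delta\rho^J(J+1)^2/\tau\to0$, so it changes the law of $g$ by $o(1)$ in total variation. Moreover, $A$ can be approximated in probability by an event that depends on finitely many $\xi_j$, and such an event is unaffected when $J$ is large.

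Thus $P(g\in A)=0$ for every $n_0$ and $\epsilon$, and $\limsup p_n(g)\ge1/2$ almost surely. Finally, $\Delta/2>n^{-(1+\lambda)/4-\eta}$ for large $n$. □

**Proof of Theorem 5.1.** (i) We show that the score for $\theta$ lies in the closure of the nuisance scores; compare van der Vaart (1991).

We first claim that, for almost every $g$, no nonzero entire function $F(x,y)$ vanishes on the graph of $g$. Suppose that one does. Replacing $F$ by a suitable derivative in $y$, we may assume that $\partial_yF$ does not vanish identically on the graph. The identity $F(x,g(x))=0$ extends to the closed ellipse. By the maximum principle, $\partial_yF(x,g(x))\ne0$ at some boundary point. The implicit function theorem then makes $g$ infinitely differentiable on an arc of the boundary.

Parametrize the boundary by $x=(\rho e^{\mathrm i\varphi}+\rho^{-1}e^{-\mathrm i\varphi})/2$, so that $e_j=(e^{\mathrm ij\varphi}+\rho^{-2j}e^{-\mathrm ij\varphi})/2$. Fix an arc with rational endpoints and a nonzero smooth function $\chi\ge0$ supported in it. Under (5), the $j$th Fourier coefficient of $\chi g$ is an affine function of $\xi_j$ whose slope has modulus at least $cj^{-2}$. The coefficient thus exceeds $j^{-3}$ in modulus with probability tending to one. Hence $\chi g$ is smooth with probability zero, which proves the claim.

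Fix such a $g$, let $X$ be uniform on $[-1,1]$, and define

$$p_b(v)=E\{b(X)\phi(w-X,y-g(X))\},\qquad p=p_1.$$

The functions $p_b$, with $b$ a polynomial, are dense in $L^2(dv/p)$. To see this, let $f$ be orthogonal to all of them. Then $F(\zeta)=\int\phi(v-\zeta)f(v)p(v)^{-1}dv$ is entire on $\mathbb C^2$ and vanishes on the graph of $g$. So $F=0$, and $f=0$ by uniqueness of the Laplace transform.

Given $\epsilon>0$, choose a polynomial $b$ with $\|p_b+\partial_yp\|_{L^2(dv/p)}\le\epsilon$, and put $\Delta=3Mn^{-1/2}$. The models $(\theta,h)=(0,\Delta b)$ and $(\theta,h)=(\Delta,0)$ belong to $\mathcal M(g,1)$ for large $n$. Their densities at $T=t$ are

$$(p+t\Delta p_b)/2\ge p/4\qquad\text{and}\qquad(p-t\Delta\,\partial_yp)/2+O(\Delta^2\Phi).$$

Thus $n$ times their chi-squared divergence is at most $CM^2\epsilon^2+o(1)$, with $C$ independent of $\epsilon$. Apply the two-point bound and let $\epsilon\to0$.

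(ii) For $l\ge1$, let $O_l$ be the set of $g$ with the following property. For some $n\ge l$, two members of $\mathcal M(g,1)$ with standard normal errors have coefficients more than $2n^{-1/l}$ apart and sample distributions at total variation distance less than $1/l$.

The set $O_l$ is open, and by the two-point bound every $g\in\bigcap_lO_l$ has the stated property. By Baire's theorem it suffices to show that each polynomial $p$ is in the closure of $O_l$.

Put $d=6l$, $\zeta=n^{-1/(3l)}$ and $J=\lfloor c\log n\rfloor$, with $c$ so small that $\zeta\rho^{dJ}\to0$. Let $g=p+\zeta\psi_J$, so that $\|g-p\|_\rho\to0$.

In the first model, $X$ has the arcsine law, $T$ is an independent random sign, and $\theta=\zeta^2$. In the second, $\theta=0$ and the density of $(X,T)$ is multiplied by $u_t\{\psi_J(x)\}$, with $u_t$ from Lemma A.8(ii). Since $\psi_j\circ\psi_J=\psi_{jJ}$, we have $\|u_t\circ\psi_J-1\|_\rho\to0$. Both models therefore belong to $\mathcal M(g,1)$.

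Expand their densities about the mean function $p$. Apart from a remainder of $L^1$ norm $O(\zeta^d)=O(n^{-2})$, their difference at $T=t$ is

$$\sum_{i<d}\frac{(-\zeta)^i}{2\,i!}E\big[\Psi_i\{\psi_J(X)\}\,\partial_y^i\phi(w-X,y-p(X))\big],\qquad\Psi_i(z)=z^iu_t(z)-(z+t\zeta)^i .$$

By (19), $\Psi_i$ has mean zero under the arcsine law. Hence $\Psi_i\{\psi_J(X)\}$ is orthogonal to all polynomials of degree less than $J$. Since $p\in\mathcal A_\varrho$ for every $\varrho$, we may apply Lemma A.9 with a fixed $\varrho$ so large that $\varrho^{-J}\le n^{-2}$.

The sample distributions are then within total variation distance $O(1/n)$, while $\zeta^2>2n^{-1/l}$. Hence $g\in O_l$ for large $n$. □

## REFERENCES

COMAN, D., LEVENBERG, N. and POLETSKY, E. A. (2005). Quasianalyticity and pluripolarity. *J. Amer. Math. Soc.* **18** 239–252.

FAN, J. and TRUONG, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* **21** 1900–1925.

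HÄRDLE, W., LIANG, H. and GAO, J. (2000). *Partially Linear Models*. Physica, Heidelberg.

HUNT, B. R., SAUER, T. and YORKE, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* **27** 217–238.

IVANOV, K. G. and TOTIK, V. (1990). Fast decreasing polynomials. *Constr. Approx.* **6** 1–20.

JIANG, F., MA, Y. and CARROLL, R. J. (2018). A spline-assisted semiparametric approach to non-parametric measurement error models. arXiv:1804.00793.

LEE, E. R., HAN, K. and PARK, B. U. (2018). Estimation of errors-in-variables partially linear additive models. *Statist. Sinica* **28** 2353–2373.

LIANG, H. (2000). Asymptotic normality of parametric part in partially linear models with measurement error in the nonparametric part. *J. Statist. Plann. Inference* **86** 51–62.

LIANG, H., HÄRDLE, W. and CARROLL, R. J. (1999). Estimation in a semiparametric partially linear errors-in-variables model. *Ann. Statist.* **27** 1519–1535.

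LINDSAY, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* **17** 722–740.

ROBINSON, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* **56** 931–954.

SCHENNACH, S. M. and HU, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* **108** 177–186.

SPECKMAN, P. (1988). Kernel smoothing in partial linear models. *J. Roy. Statist. Soc. Ser. B* **50** 413–436.

STEFANSKI, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* **18** 4335–4358.

VAN DER VAART, A. W. (1991). On differentiable functionals. *Ann. Statist.* **19** 178–204.

WAGERINGEL, M. (2022). Truncated moment problems on positive-dimensional algebraic varieties. arXiv:2203.01269.

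WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.

ZHOU, S., PATI, D., WANG, T., YANG, Y. and CARROLL, R. J. (2019). Gaussian processes with errors in variables: theory and computation. arXiv:1910.06235.
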